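# Sharp threshold for $\ell_p$-minimization with error measured by the range of the signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's norm inequality implies that basis pursuit minimizes the normalized $\ell_p$ quasi-norm, $0<p<1$, up to $c_{p,1}$ times the range of the absolute values of the signal. We determine how far this constant can be lowered in polynomial time, for rational $p$ and arbitrary noiseless rational linear systems. There is a constant $\kappa_p<c_{p,1}$, given by a Gaussian extremal problem, such that every larger constant is achieved by a deterministic algorithm and every smaller one is NP-hard to achieve. For $p=1/2$, where $c_{1/2,1}=1/4$, we prove that $\kappa_{1/2}=\frac14\big(\min_\sigma \mathbb E|1+\sigma g|^{1/2}\big)^4\approx0.216$, with $g$ standard normal.

## 1. Introduction

Sparse recovery asks for a vector $x\in\mathbb R^n$ with few nonzero entries that explains given measurements $b=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$. Minimizing the number of nonzero entries is NP-hard [1], and a common substitute is

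$$(P_p)\qquad \min_x\|x\|_p\quad\text{s.t.}\quad \Phi x=b,$$

with $0<p<1$. Write

$$\|x\|_{\bar p}=\Big(\frac1n\sum_i|x_i|^p\Big)^{1/p},\qquad \omega(x)=\max_i|x_i|-\min_i|x_i|.$$

Extending an inequality of Cai, Wang and Xu [2], Zhang [3] proved that for $0<p\le1<q$,

$$0\le\|x\|_{\bar q}-\|x\|_{\bar p}\le c_{p,q}\,\omega(x),\qquad c_{p,q}=\Big(1-\frac pq\Big)\Big(\frac pq\Big)^{p/(q-p)},\tag{1}$$

and proposed it as a tool for designing $\ell_p$-minimization algorithms. The constant in (1) is best possible, so the room for improvement lies in this algorithmic use.

Call $\hat x$ a **$c$-solution** of $(P_p)$ if it is feasible and

$$\|\hat x\|_{\bar p}\le\|x\|_{\bar p}+c\,\omega(x)\quad\text{for every feasible }x.\tag{2}$$

For $p<1$, inequality (1) extends to $q=1$ by continuity. Hence basis pursuit, which returns an $\ell_1$-minimizer $\hat x$, gives a $c_{p,1}$-solution:

$$\|\hat x\|_{\bar p}\le\|\hat x\|_{\bar1}\le\|x\|_{\bar1}\le\|x\|_{\bar p}+c_{p,1}\,\omega(x).\tag{3}$$

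At the other end, Ge, Jiang and Ye [4] showed that solving $(P_p)$ exactly, the case $c=0$, is strongly NP-hard. For penalized versions, Chen, Ye and Wang [5] proved hardness of additive errors that are sublinear in the dimensions. Multiplicative hardness is known for $\ell_0$ problems [6, 7], and Udell and Boyd [8] give additive guarantees for convex relaxations of separable problems. None of these results identifies the best constant in (2).

This letter shows that the best constant is a number $\kappa_p$, defined in (4) below. For rational $p$, a $c$-solution can be found in polynomial time if $c>\kappa_p$, and finding one is NP-hard if $c<\kappa_p$. Both statements concern the worst case over consistent rational systems, with no restriction on $m/n$. With $g$ standard normal and

$$\gamma_p=\min_{\sigma\ge0}\big(\mathbb E|1+\sigma g|^p\big)^{1/p},$$

we also prove

$$\gamma_p^{1/(1-p)}c_{p,1}\le\kappa_p<c_{p,1},\qquad \kappa_{1/2}=\frac{\gamma_{1/2}^2}{4}\approx0.216 .$$

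The lower bound uses the Smooth Label Cover method of Guruswami, Raghavendra, Saket and Wu [9]. Its edge equations and decoding step follow Briët, Regev and Saket [10]. Gaussian rounding of semidefinite programs goes back to Goemans and Williamson [11], and Raghavendra [12] developed the principle that one extremal problem governs both rounding and hardness. Our contribution is the extremal problem for (2), the matching algorithm and reduction, and the evaluation of the constant.

## 2. Approximation threshold for $\ell_p$-minimization

Throughout, $0<p<1$, and $g$ is a standard normal variable independent of everything else. For a random variable $Z$, put $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Let $\mu_p=\mathbb E|g|^p$.

A **model** is a pair $(X,J)$ of random variables with finitely many values and $|X|\le1$. Put

$$U=\mathbb E(X\mid J),\qquad S=\sqrt{\operatorname{Var}(X\mid J)},\qquad \omega(X)=\max|X|-\min|X|,$$

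where only values of positive probability count. Define

$$\Lambda=\inf_{\tau\ge0}\|U+\tau Sg\|_p,\qquad 
\kappa_p=\sup_{(X,J):\ \omega(X)>0}\frac{\Lambda-\|X\|_p}{\omega(X)}.\tag{4}$$

One can think of $X$ as a random entry of the unknown signal, and of $U$ and $S$ as what a relaxation knows about that entry.

Approximating probabilities by rationals extends (1) to $X$. Taking $\tau=0$ then gives

$$\Lambda\le\|U\|_p\le\mathbb E|U|\le\mathbb E|X|\le\|X\|_p+c_{p,1}\,\omega(X).\tag{5}$$

So $\kappa_p\le c_{p,1}<1$. The choice $J=X$ shows that $\kappa_p\ge0$.

Let $d_W(Z,Z')$ be the infimum of $\mathbb E|Z-Z'|$ over couplings. Since $\big||s|^p-|t|^p\big|\le|s-t|^p$,

$$\big|\mathbb E|Z|^p-\mathbb E|Z'|^p\big|\le d_W(Z,Z')^p.\tag{6}$$

We also use the mean central limit theorem [13]: independent centered variables $Z_j$ with total variance $B^2>0$ satisfy

$$d_W\Big(\sum_jZ_j,\ Bg\Big)\le B^{-2}\sum_j\mathbb E|Z_j|^3.\tag{7}$$

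Five lemmas precede the main theorem. The first follows from a classical bound on differences of means [14].

**Lemma 1** If $0\le a\le|X|\le M$ and $M>0$, then $\mathbb E|X|-\|X\|_p\le(M-a)^2/M$.

**[Proof]** This is clear if $a=0$. Otherwise let $H=1/\mathbb E|X|^{-1}\le\|X\|_p$. On $[a,M]$ we have $t+aM/t\le a+M$. Therefore

$$\mathbb E|X|-H\le a+M-\frac{aM}H-H\le(\sqrt M-\sqrt a)^2\le\frac{(M-a)^2}M.\qquad\square$$

**Lemma 2** Let $G(u,v)=\mathbb E|u+\sqrt v\,g|^p$.

(i) $G$ is even in $u$ and nondecreasing in $|u|$. In particular, $G(u,v)\ge\mu_pv^{p/2}$.

(ii) If $0\le\tau\le1$, then $G\big(u,\tau^2(s-u^2)\big)$ is nondecreasing in $u\in[0,\sqrt s]$.

**[Proof]** For some $C_p>0$ we have $|x|^p=C_p\int_0^\infty(1-e^{-tx^2})t^{-1-p/2}\,dt$. Also

$$\mathbb E e^{-t(u+\sqrt vg)^2}=(1+2tv)^{-1/2}\exp\Big(-\frac{tu^2}{1+2tv}\Big).$$

This gives (i). If $v=\tau^2(s-u^2)$, the logarithm of the right side has derivative

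$$-\frac{t(1-\tau^2)}{1+2tv}-\frac{2t^2\tau^2u^2}{(1+2tv)^2}\le0$$

with respect to $u^2$. This gives (ii). $\square$

**Lemma 3** Let $\eta>0$ and $T=(\eta\mu_p)^{-1/p}$. For every model there is $\tau\in[0,T]$ with

$$\mathbb E|U+\tau Sg|^p\le\big(\|X\|_p+\kappa_p\,\omega(X)\big)^p+\eta .$$

**[Proof]** If $\mathbb ES^p\le\eta$, take $\tau=0$ and use

$$\mathbb E|U|^p\le\mathbb E|X|^p+\mathbb E|X-U|^p\le\mathbb E|X|^p+\mathbb ES^p.$$

Otherwise, Lemma 2(i) gives $\mathbb E|U+\tau Sg|^p>1\ge\mathbb E|U|^p$ for $\tau>T$. The infimum defining $\Lambda$ is then attained in $[0,T]$. Finally, $\Lambda\le\|X\|_p+\kappa_p\omega(X)$ by (4), or by (5) if $\omega(X)=0$. $\square$

Given a model and an integer $R$, let $X_1,\dots,X_R$ be conditionally independent copies of $X$ given $J$. Put $F(\alpha)=\mathbb E\big|\sum_r\alpha_rX_r\big|^p$ for $\alpha\in\mathbb R^R$.

**Lemma 4** Fix a model with $S\not\equiv0$, and fix $\eta>0$. There are $\rho,K>0$, independent of $R$, such that

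$$\sum_r\alpha_r=1\ \text{ and }\ F(\alpha)<\Lambda^p-\eta\quad\Longrightarrow\quad\|\alpha\|_\infty\ge\rho\ \text{ and }\ \|\alpha\|_2\le K.$$

**[Proof]** Write $\sum_r\alpha_rX_r=U+Z$, where $Z=\sum_r\alpha_r(X_r-U)$. Given $J$, the summands are independent, centered and bounded by $2\|\alpha\|_\infty$, with total variance $\|\alpha\|_2^2S^2$. Applying (6) and (7) conditionally,

$$F(\alpha)\ge\mathbb E\big|U+\|\alpha\|_2Sg\big|^p-(2\|\alpha\|_\infty)^p\ge\Lambda^p-(2\|\alpha\|_\infty)^p.$$

So we may take $\rho=\eta^{1/p}/2$.

Next, $\mathbb EZ^2=\|\alpha\|_2^2\,\mathbb ES^2$, $\mathbb EZ^4\le48\|\alpha\|_2^4$ and $\mathbb E|Z|^p\le F(\alpha)+1\le2$. Hölder's inequality $(\mathbb EZ^2)^{4-p}\le(\mathbb E|Z|^p)^2(\mathbb EZ^4)^{2-p}$ yields

$$\|\alpha\|_2^{2p}\le4\cdot48^{2-p}(\mathbb ES^2)^{p-4}.\qquad\square$$

An instance of Smooth Label Cover consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $\ell:\mathcal V\to[R]$ satisfies $e=vw$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. We quote the following result of [9] from [10, Theorem 2.1].

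**Lemma 5** For all $\zeta,\chi>0$ there are integers $R,R'$, and an integer $L$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies less than a $\zeta$-fraction (NO). The instances may be assumed to have these properties:

- (a) For every $v$ and $r\ne r'$, at most a $\chi$-fraction of the edges $e$ at $v$ have $\pi_{ev}(r)=\pi_{ev}(r')$.
- (b) Every fiber of every $\pi_{ev}$ has at most $L$ elements.
- (c) Every set of $\delta|\mathcal V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.

**Theorem 1** Fix a rational $p\in(0,1)$, and consider $(P_p)$ for consistent rational systems $\Phi x=b$.

1. For every fixed $c>\kappa_p$, a deterministic polynomial-time algorithm finds a $c$-solution.
2. For every fixed $0\le c<\kappa_p$, finding a $c$-solution is NP-hard.

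**[Proof]** (1) *The algorithm.*

*Reduction to bounded signals.* We may assume that $c$ is rational and $c<1$. Compute an $\ell_1$-minimizer $x^1$, and return it if it is zero. Otherwise rescale $b$ so that $\|x^1\|_{\bar1}=c$. Our output will satisfy $\|\hat x\|_{\bar p}\le c$.

Let $x$ be feasible, with $M=\max|x_i|$ and $a=\min|x_i|$. Then $M\ge\|x\|_{\bar1}\ge c$. In two cases, (2) already follows from $\|\hat x\|_{\bar p}\le c$:

- If $M\ge1$, then $\|x\|_{\bar p}+c\,\omega(x)\ge a+c(M-a)\ge c$.
- If $\omega(x)\le cM$, then Lemma 1 gives $c\le\|x\|_{\bar1}\le\|x\|_{\bar p}+c\,\omega(x)$.

In the remaining case, $x\in[-1,1]^n$ and $\omega(x)>c^2$. Fix a rational $0<\delta\le(c-\kappa_p)c^2/2$. We will compute a list of feasible vectors that contains, for every feasible $x\in[-1,1]^n$, a vector $x'$ with

$$\|x'\|_{\bar p}\le\|x\|_{\bar p}+\kappa_p\,\omega(x)+\delta.\tag{8}$$

Assign to each listed vector a rational upper bound for its normalized quasi-norm, accurate to $\delta$. Assign the bound $c$ to $x^1$. The vector with the least bound then satisfies (2) in all three cases.

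*The relaxation.* Let $\eta>0$ and an integer $N\ge3$ be constants, to be chosen at the end. Take $T$ from Lemma 3, and put $h=1/N$ and $D=h\mathbb Z\cap[-1,1]$.

Let $P$ be the orthogonal projector onto $\ker\Phi$, and let $x^0$ be the solution of least Euclidean norm. Both are rational, and every feasible $x$ equals $x^0+Px$. On the convex body

$$\mathcal C=\{(y,Y):\ Y=Y^T\succeq yy^T,\ \operatorname{tr}Y\le n\}$$

define

$$u=x^0+Py,\qquad\Sigma=P(Y-yy^T)P,\qquad s_i=u_i^2+\Sigma_{ii}.$$

Both $u_i$ and $s_i$ are affine in $(y,Y)$.

We run through all empirical distributions $\nu$ of vectors in $D^n$. There are at most $(n+1)^{2N+1}$ of them. For each $\nu$, let $\Delta(y,Y)$ be the least $\Delta$ for which there are probability vectors $\lambda_1,\dots,\lambda_n$ on $D$, with average $\nu$, such that

$$\Big|u_i-\sum_{t\in D}\lambda_i(t)\,t\Big|\le\Delta,\qquad\Big|s_i-\sum_{t\in D}\lambda_i(t)\,t^2\Big|\le\Delta\qquad(1\le i\le n).$$

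This function is convex and is evaluated by a linear program. The body $\mathcal C$ is polynomially bounded, has an efficient separation oracle, and contains the ball of radius $1/8$ about $(0,I/2)$. The ellipsoid method [15] therefore finds, in polynomial time, a rational point of $\mathcal C$ where $\Delta$ is within $h$ of its minimum.

Compute a rational matrix $V_0$ such that $V_0V_0^T$ is within $h$ of $Y-yy^T$ in operator norm. Put $V=PV_0$, with rows $V_i$.

*The rounding.* Let $e^{(1)},\dots,e^{(N^2)}$ be independent vectors, each with four-wise independent uniform signs as coordinates. Each can be realized on a sample space of polynomial size [16]. Hence

$$\xi=N^{-1}\sum_{k=1}^{N^2}e^{(k)}$$

has polynomially many outcomes. Add to the list all vectors $u+\tau'V\xi$ with $\tau'\in h\mathbb Z\cap[0,T]$. They are exactly feasible, since $\Phi V=0$.

*The analysis.* Fix a feasible $x\in[-1,1]^n$. Round its entries toward zero to get $\tilde x\in D^n$, and let $\nu$ be the empirical distribution of $\tilde x$. Since $\Delta(x,xx^T)\le2h$, the computed point has $\Delta\le3h$.

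Using the corresponding $\lambda_i$, form the model in which $J$ is uniform on $[n]$ and $X$ has law $\lambda_i$ given $J=i$. The law of $X$ is $\nu$, so

$$\|X\|_p\le\|x\|_{\bar p},\qquad\omega(X)\le\omega(x)+h.$$

Let $U_i,S_i$ be the values of $U,S$ on $\{J=i\}$. Then $|u_i-U_i|\le3h$ and $|u_i^2-U_i^2|\le9h$. Hence $\big|\|V_i\|_2^2-S_i^2\big|\le13h$, which gives $\big|\|V_i\|_2-S_i\big|\le4\sqrt h$ and $\|V_i\|_2\le4$.

Four-wise independence gives $\mathbb E\langle V_i,e^{(k)}\rangle^4\le3\|V_i\|_2^4$. By (7),

$$d_W\big((V\xi)_i,\ \|V_i\|_2\,g\big)\le3h\|V_i\|_2\le12h.$$

Take $\tau$ from Lemma 3, and a grid point $\tau'$ within $h$ of it. Then

$$d_W\big(u_i+\tau'(V\xi)_i,\ U_i+\tau S_ig\big)\le4h+T(12h+4\sqrt h)\le16(1+T)\sqrt h .$$

Put $A=\|x\|_{\bar p}+\kappa_p\omega(x)\le2$. By (6) and Lemma 3,

$$\mathbb E\|u+\tau'V\xi\|_{\bar p}^p\le A^p+h^p+\eta+\big(16(1+T)\sqrt h\big)^p.$$

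Choose first $\eta$ and then $N$ so that the last three terms sum to at most $(2+\delta)^p-2^p$. By concavity, the right side is then at most $(A+\delta)^p$. So some outcome satisfies (8).

(2) *The lower bound.*

*Choice of the model.* Take a model with $\Lambda>\|X\|_p+c\,\omega(X)$. Necessarily $S\not\equiv0$. Under small changes of its values and positive probabilities, $\mathbb ES^p$ stays away from zero. As in Lemma 3, the infimum in (4) then ranges over a fixed compact interval, so $\Lambda$ changes continuously. We may therefore assume that all values and probabilities are rational.

Choose $\eta>0$ with

$$\Lambda^p-2\eta>\big(\|X\|_p+c\,\omega(X)\big)^p.\tag{9}$$

Take $\rho,K$ from Lemma 4. Then set, in this order,

$$\zeta=\frac{\eta^2\rho^4}{64K^4},\qquad L=L(\zeta),\qquad K'=\frac{16L^2K^2}{\rho^2},\qquad\chi=\frac{\eta^2}{4K'^2}.$$

*The construction.* Given an instance from Lemma 5, consider vectors $\alpha_v\in\mathbb R^R$, $v\in\mathcal V$, with

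$$\sum_r\alpha_v(r)=1,\qquad\sum_{r\in\pi_{ev}^{-1}(j)}\alpha_v(r)=\sum_{r\in\pi_{ew}^{-1}(j)}\alpha_w(r)\quad(e=vw,\ j\in[R']).\tag{10}$$

Realize $(J,X_1,\dots,X_R)$ on a finite uniform probability space $\Omega$, whose size is a constant. Define $x\in\mathbb R^{\mathcal V\times\Omega}$ by

$$x_{v,o}=\sum_r\alpha_v(r)X_r(o).$$

If (10) is inconsistent, the instance is a NO instance. Otherwise these vectors $x$ form a rational affine space, which Gaussian elimination writes as $\{x:\Phi x=b\}$. Note that $\|x\|_{\bar p}^p$ is the average of $F(\alpha_v)$ over $v$.

*YES instances.* Let $\ell$ satisfy all edges, and let $\alpha_v$ be the $\ell(v)$-th unit vector. Then (10) holds, and the entries of $x$ are distributed as $X$. Hence every $c$-solution has $\|\hat x\|_{\bar p}\le\|X\|_p+c\,\omega(X)$.

*NO instances.* Fix a solution of (10), and call $v$ good if $F(\alpha_v)<\Lambda^p-\eta$. Suppose that at least an $\eta$-fraction of the vertices are good. For good $v$, put

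$$A_v=\{r:|\alpha_v(r)|\ge\rho/2\},\qquad B_v=\{r:|\alpha_v(r)|\ge\rho/(4L)\}.$$

By Lemma 4, $1\le|A_v|\le4K^2/\rho^2$ and $|B_v|\le K'$.

Call an edge clean if both endpoints are good and $\pi_{ev}$ is injective on $B_v$ at both endpoints. By (c) and (a), the fraction of clean edges is at least $\eta^2/2-\chi K'^2=\eta^2/4$.

On a clean edge $e=vw$, choose $r$ with $|\alpha_v(r)|\ge\rho$, and put $j=\pi_{ev}(r)$. By (b) and injectivity, both fiber sums in (10) have absolute value at least $3\rho/4$. In the fiber at $w$, the labels outside $B_w$ contribute at most $\rho/4$, and at most one label lies in $B_w$. That fiber therefore contains a label of $A_w$.

Now label each good $v$ independently and uniformly from $A_v$. Each clean edge is satisfied with probability at least $\rho^4/(16K^4)$. Some labeling thus satisfies a $\zeta$-fraction of all edges, a contradiction.

Consequently, every feasible $x$ has

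$$\|x\|_{\bar p}^p\ge(1-\eta)(\Lambda^p-\eta)\ge\Lambda^p-2\eta.$$

By (9), a $c$-solution distinguishes YES from NO instances. $\square$

## 3. The value of the threshold

**Theorem 2** For every $0<p<1$,

$$\gamma_p^{1/(1-p)}c_{p,1}\le\kappa_p<c_{p,1}.$$

**[Proof]** (1) *The lower bound.*

Let $J$ be constant, and let $X\in\{0,1\}$ have mean $w\in(0,1)$. Then $\Lambda=\gamma_pw$, $\|X\|_p=w^{1/p}$ and $\omega(X)=1$. The choice $w=(p\gamma_p)^{p/(1-p)}$ gives the bound.

(2) *The strict upper bound.*

Suppose that the ratio in (4) tends to $c_{p,1}$ along models $(X_k,J_k)$, scaled so that $\max|X_k|=1$. By (5) and Lemma 1, the ratio is at most $\omega(X_k)$. Passing to a subsequence, we may assume that $\omega(X_k)$ has a positive limit and that $(X_k,U_k,S_k)$ converges in law to a bounded triple $(X,U,S)$.

All terms of (5) then tend to a common limit $w$, and $w>\|X\|_p$. From $\|U\|_p=\mathbb E|U|=w$ we get $|U|=w$ almost surely. From $\mathbb E|X|=w>\|X\|_p$ we see that $|X|$ is not constant. Hence

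$$\mathbb ES^2=\mathbb EX^2-\mathbb EU^2=\operatorname{Var}|X|>0.$$

For some constant $C$ and all real $t$,

$$|1+t|^p\le1+pt-\tfrac12p(1-p)t^2+C|t|^3.$$

So for a small fixed $\tau>0$,

$$\mathbb E|U+\tau Sg|^p\le w^p-\tfrac12p(1-p)w^{p-2}\tau^2\,\mathbb ES^2+O(\tau^3)<w^p.$$

This contradicts $w=\lim\Lambda_k\le\lim\|U_k+\tau S_kg\|_p=\|U+\tau Sg\|_p$. $\square$

For $p=1/2$ the lower bound is exact. The proof rests on a sharp Gaussian inequality.

**Lemma 6** Let $p=1/2$ and $\theta=\gamma_{1/2}/2$. Then $0.46<\theta<0.47$, and there is $\tau\in(0,1)$ such that

$$G\big(w,\tau^2w(1-w)\big)\le\frac{\theta+w}{\sqrt2}\qquad(0\le w\le1).\tag{11}$$

**[Proof]** (1) *The constant.*

Let $H(v)=G(1,v)$. For $u>0$ we have $G(u,v)=u^{1/2}H(v/u^2)$. The heat equation $G_v=G_{uu}/2$ therefore becomes

$$\mathcal LH:=4v^2H''+(4v-2)H'-\tfrac14H=0.\tag{12}$$

With $z=1/(2v)$, the standard formula for absolute normal moments reads

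$$H(v)=\mu_{1/2}\,(2z)^{-1/4}f(-z),\qquad\mu_{1/2}=\frac{2^{1/4}\Gamma(3/4)}{\sqrt\pi}=0.82217\ldots,$$

where

$$f(z)={}_1F_1\big(-\tfrac14;\tfrac12;z\big)=1-\frac z2-\frac{z^2}8-\frac{7z^3}{240}-\frac{11z^4}{1920}-\cdots.$$

Termwise differentiation shows that $H'(v)=G_{uu}(1,v)/2$ is a positive multiple of ${}_1F_1(\frac34;\frac12;-z)$. By Kummer's transformation, this function equals $e^{-z}f(z)$.

All nonconstant coefficients of $f$ are negative. So $f$ has a unique positive zero $z_*$, and $H$ attains its minimum $\sqrt{2\theta}$ at $v_*=1/(2z_*)$.

For $|z|\le1.352$, the terms of $f$ beyond degree $8$ total less than $10^{-5}$ in absolute value. Summing the others gives

$$f(1.35)>0.001,\quad f(1.352)<-0.0009,\quad f(-1.35)>1.5034,\quad f(-1.352)<1.5041.$$

Thus $1.35<z_*<1.352$. Since $f(-z)$ is nondecreasing by Lemma 2(i),

$$0.9638<H(v_*)<0.9648.\tag{13}$$

In particular, $0.46<\theta<0.47$. Define $\tau$ by

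$$\beta:=\tau^{-2}=2z_*\frac{1-\theta}{\theta}.$$

Then $3<\beta<3.2$, so $\tau<1$.

(2) *The comparison.*

Put $y=1+\beta v$ and $B(v)=(\theta y^{1/2}+y^{-1/2})/\sqrt2$. The case $w=0$ of (11) is trivial. For $w=1/y$, inequality (11) says exactly that $H(v)\le B(v)$.

At $v=v_*$ we have $y=1/\theta$, so $B(v_*)=H(v_*)$ and $B'(v_*)=H'(v_*)=0$. Direct differentiation gives $\sqrt2\,y^{5/2}\mathcal LB=Q$, where

$$Q=(y-1)^2(3-\theta y)+(2y-2-\beta)\,y\,(\theta y-1)-\tfrac14y^2(\theta y+1).$$

In terms of $d=y-2\ge-1$,

$$Q=2(\beta-1)(1-2\theta)+\big[1-(\beta-2)(4\theta-1)\big]d+\big[\tfrac34+\theta\big(\tfrac92-\beta+\tfrac34d\big)\big]d^2.$$

The bounds on $\theta$ and $\beta$ give $Q\ge0.24-0.16|d|+0.75d^2>0$.

Let $W=B'H-BH'$. By (12),

$$4v^2W'+(4v-2)W=H\,\mathcal LB>0.$$

Hence $ve^{1/(2v)}W$ is increasing, and it vanishes at $v_*$. So $B/H$ decreases on $(0,v_*)$ and increases on $(v_*,\infty)$, with minimum $1$. The case $v=0$ follows by continuity. $\square$

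**Theorem 3** We have $\kappa_{1/2}=\gamma_{1/2}^2/4$, and $0.215<\kappa_{1/2}<0.217$.

**[Proof]** Theorem 2 gives $\kappa_{1/2}\ge\theta^2$, and (13) gives the numerical bounds on $\theta^2$. It remains to prove $\Lambda-\|X\|_{1/2}\le\theta^2\omega(X)$ for every model.

(1) *A bound for each value of $J$.*

Let $\psi(t)=t(4-t)/3$ on $[0,1]$. With $r=\sqrt t$,

$$r-\psi(t)=(1-r)\varphi(r),\qquad\varphi(r)=r-\frac{r^2+r^3}3.$$

Clearly $\varphi(r)\ge r/3$. The function $\varphi$ is concave, and its tangent at $2/3$ shows that $\varphi\le37/81<\theta$ on $[0,1]$. Also $1-\psi(t)=(1-t)(3-t)/3\le2(1-r)$. Therefore

$$\frac r6\big(1-\psi(t)\big)\le r-\psi(t)\le\theta(1-r).\tag{14}$$

Condition on a value of $J$, and put $u=\mathbb E(|X|\mid J)\ge|U|$ and $s=\mathbb E(X^2\mid J)$. If $u>0$, then $t=s/u$ and $w=u^2/s$ lie in $(0,1]$, with $u=tw$ and $s=t^2w$. Take $\tau$ from Lemma 6. Lemma 2(ii), (11) and (14) give

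$$\begin{aligned}G(U,\tau^2S^2)&\le G\big(u,\tau^2(s-u^2)\big)=\sqrt t\,G\big(w,\tau^2w(1-w)\big)\\&\le\frac{\sqrt t\,(\theta+w)}{\sqrt2}\le\frac{\theta+w\psi(t)}{\sqrt2}.\end{aligned}$$

Here $w\psi(t)=(4u-s)/3=\mathbb E(\psi(|X|)\mid J)$. If $u=0$, the left side vanishes. Averaging over $J$ and squaring, we obtain

$$\Lambda\le\tfrac12(\theta+\bar\psi)^2,\qquad\bar\psi=\mathbb E\psi(|X|)\in[0,1].\tag{15}$$

(2) *The dependence on the range.*

Scale so that $\max|X|=1$, and write $\min|X|=r_0^2$ with $r_0\ge0$. Then $\omega(X)=1-r_0^2$. By (14),

$$\|X\|_{1/2}\ge\Big(\bar\psi+\frac{r_0}6(1-\bar\psi)\Big)^2\ge\bar\psi^2+\frac{r_0}3\bar\psi(1-\bar\psi).$$

Together with (15) and $\theta<1/2$, this gives

$$\begin{aligned}\Lambda-\|X\|_{1/2}&\le\theta^2-\tfrac12(\theta-\bar\psi)^2-\frac{r_0}3\bar\psi(1-\bar\psi)\\&\le\theta^2-\frac{r_0}3\big(\theta^2+(1-2\theta)\bar\psi\big)\le\theta^2\Big(1-\frac{r_0}3\Big).\end{aligned}$$

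If $r_0\le1/3$, the last expression is at most $\theta^2\omega(X)$. If $r_0>1/3$, we use (5) instead:

$$\Lambda-\|X\|_{1/2}\le\operatorname{Var}\sqrt{|X|}\le\frac{(1-r_0)^2}4\le\frac{1-r_0^2}8\le\theta^2\omega(X).\qquad\square$$

## 4. Discussions

(1) *Basis pursuit does not reach the threshold.* For $1<k<n$, let $x$ consist of $k$ ones followed by $n-k$ zeros. Let $x'=(0,w,\dots,w)$ with $w=(k-1)/(n-1)$, and take the line through $x$ and $x'$ as the feasible set.

The convex function $t\mapsto\|x'+t(x-x')\|_1$ has one-sided derivatives $-1$ and $1$ at zero. So $x'$ is the unique $\ell_1$-minimizer. As $n\to\infty$ with $k/n\to p^{p/(1-p)}$, we have $\|x'\|_{\bar p}-\|x\|_{\bar p}\to c_{p,1}$, while $\omega(x)=1$. The worst-case constant of basis pursuit is thus exactly $c_{p,1}$, and Theorems 1 and 2 improve on it strictly.

(2) *With the constraint $x\ge0$, the threshold rises to $c_{p,1}$.* Inequality (3) still gives the upper bound. For $0\le c<c_{p,1}$, run the reduction with $J$ constant and $X\in\{0,1\}$ of rational mean $w$, where $w-w^{1/p}>c$.

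Each $\alpha_v(r)$ is itself a coordinate of $x$, so it is nonnegative. Hence $\|\alpha_v\|_2^2\le\|\alpha_v\|_\infty\le1$, and (6) gives

$$F(\alpha_v)\ge w^p-\|\alpha_v\|_\infty^{p/2}.$$

For these vectors, Lemma 4 holds with $w$ in place of $\Lambda$, with $K=1$ and $\rho=\eta^{2/p}$. The rest of the reduction is unchanged. Since $c_{p,q}=c_{p/q,1}$, every constant in (1) with $p/q$ rational is the exact threshold for nonnegative $\ell_{p/q}$-minimization.

(3) *The lower bound in Theorem 2 is not exact for small $p$.* Let $d=\sqrt p<1/2$, and let $J$ take two values. On one, of probability $1-2d$, let $X=1$. On the other, let $X$ be uniform on $\{0,1\}$. Then

$$\|X\|_p=(1-d)^{1/p},\qquad\Lambda^p=1-2d+2d(\gamma_p/2)^p.$$

Since $\gamma_p\ge\inf_\sigma(\mathbb E|1+\sigma g|^{-1/2})^{-2}>0$, we have $\Lambda^p=1-O(p^{3/2})$. So $\Lambda\to1$, $\|X\|_p\to0$ and $\kappa_p\to1$ as $p\to0$. The lower bound in Theorem 2, however, is at most $\gamma_{1/2}<0.94$ for $p\le1/2$. The variable $J$ in (4) therefore cannot be dropped.

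## 5. Conclusion

For noiseless $\ell_p$-minimization with rational $0<p<1$, the guarantee supplied by Zhang's inequality can be improved in polynomial time to any constant above $\kappa_p$. Unless P = NP, it cannot be improved to any constant below $\kappa_p$. At $p=1/2$, this moves the constant from $1/4$ to $\gamma_{1/2}^2/4\approx0.216$.

The degree of the polynomial running time depends on $p$ and $c$, so the algorithm is not meant to be practical. We have not settled the endpoint $c=\kappa_p$, nor the thresholds under a noise constraint $\|\Phi x-b\|_2\le\varepsilon$ or a prescribed ratio $m/n$.
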